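# Lagrange duality for nonconvex set-valued optimization in function spaces: lattice homomorphisms and Nelson's constant

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lagrange duality with positive linear operators as multipliers is studied for set-valued problems with infinitely many constraints, without convexity or compactness. The objective has almost order bounded range in a rearrangement invariant space $Y$ on $[0,1]$ with order continuous norm, and the constraints take values in a Banach lattice $Z$. The dual agrees with the limiting primal problem for all almost order bounded data if and only if $Z$ has order continuous norm and the lattice homomorphisms from $Z$ to $Y$ separate points. For $Y=L^p$ and $Z=L^q$, $1\le p,q<\infty$, this means $p\le q$. When $q<p$, the dual of a problem of control type is its convexification. The dual of a rotation invariant problem on Gaussian space is instead obtained by applying the Ornstein–Uhlenbeck operator with parameter $\sqrt{(q-1)/(p-1)}$ to the constraints. This follows from a converse of Nelson's hypercontractivity theorem, valid for every positive operator from Gaussian $L^q$ to $L^p$. For rotation invariant problems with an equality constraint and relatively compact objective directions, it also characterizes the existence of Benson proper saddle points.

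**Keywords:** set-valued maps, vector closure, nonconvex duality, Benson proper saddle points, narrow operators, hypercontractivity

**MSC:** 90C26, 90C29, 90C46, 46B42, 47B65

## 1 Introduction

In vector optimization a Lagrange multiplier is a positive linear operator from the constraint space $Z$ to the objective space $Y$. Duality theorems with such multipliers, for efficient, weakly efficient and Benson proper efficient solutions [1], have been proved under convexity or one of its generalizations [2–5]. By means of the vector closure and the relative algebraic interior, Adán and Novo [6, 7] and Hernández et al. [8] carried the theory to real linear spaces. Liang and Wan [9] weakened the convexity hypothesis further and obtained saddle point and duality theorems for set-valued maps.

One motivation given in [9] is the duality theory of dynamic vaccination games [10]. Constraints in dynamic models are imposed pointwise, in spaces such as $L^q$ whose positive cones are not relatively solid. Their ranges are usually not compact, because controls can oscillate. Two questions arise. When is generalized convexity needed for such problems? What does the dual compute when convexity fails? The usual treatments of nonconvex problems change the dual, by using nonlinear Lagrangians [11] or convex processes as multipliers [12]. We keep the linear Lagrangian.

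Let $Y$ be a rearrangement invariant space on $[0,1]$ with order continuous norm, and let the range of the objective be almost order bounded. We call the dual *exact* if it agrees with the limiting primal problem, as it does for convex data. We prove the following results.

1. For a Banach lattice $Z$, the dual is exact for all almost order bounded data if and only if $Z$ has order continuous norm and the lattice homomorphisms $Z\to Y$ separate points (Theorem 4.1). If $Z$ is a space of the same kind as $Y$, this means $Z\subset Y$.
2. If this inclusion fails, the dual of a problem of control type is its convexification. Generalized convexity is then necessary for exactness at all right-hand sides (Theorem 5.1).
3. Let $Y=L^p$ and let the constraints lie in Gaussian $L^q$, where $1\le q<p<\infty$. On average over rotations, no normalized positive operator detects more constraint violation than the Ornstein–Uhlenbeck operator $N_\rho$ with $\rho=\sqrt{(q-1)/(p-1)}$ (Theorem 6.1). Hence the dual of a rotation invariant problem is obtained by replacing the constraint map $G$ with $N_\rho G$ (Theorem 6.2).

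By the last result, one fixed problem has duality gap exactly $(p-q)/(p-1)$. As $q$ decreases from $p$ to $1$, its dual moves continuously from the primal problem to the convexification.

Several of our tools come from other areas. The first two results use narrow operators [14], through a theorem of Maslyuchenko, Mykhaylyuk and Popov [15]. The second is an operator version of the familiar convexifying effect of mixing; compare [13]. The constant $\rho$ is Nelson's [16]. The closest results to Theorem 6.1 that we know deduce from $L^q$–$L^p$ estimates a bound on maximal correlation [17] or a spectral gap [18]. Here positive parts must be controlled, and the bound does not involve the operator norm. The proof uses random projections in the spirit of [19] and the Dovbysh–Sudakov theorem [20, 21].

Section 2 collects definitions and known results. Section 3 gives a general formula for the dual. Sections 4–6 contain the three main results, and Section 7 treats Benson proper saddle points.

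## 2 Preliminaries

We use the following facts on Banach lattices [22, Sections 1.3 and 2.4]. Positive operators are continuous. The norm is order continuous if and only if every order bounded disjoint sequence of positive elements tends to zero. In that case the lattice is Dedekind complete and its closed ideals are projection bands.

A *rearrangement invariant* (r.i.) space is a Banach lattice which is an order ideal of $L^1[0,1]$, contains the constant function $\mathbf 1$, and in which membership and norm depend only on the distribution [23]. Throughout, $Y$ is an r.i. space with order continuous norm and $C$ is its positive cone. The main example is $L^p=L^p[0,1]$, $1\le p<\infty$. We write $|B|$ for the Lebesgue measure of a set $B$.

Let $I\subset[0,1]$ be an interval of length $1/n$ with left endpoint $t_0$. Put $J_Iy(t)=y(n(t-t_0))$ on $I$ and $J_Iy=0$ elsewhere. The function $y$ has the same distribution as a sum of $n$ disjoint translates of $J_Iy$. Hence $y\in Y$ if and only if $J_Iy\in Y$, and $J_I$ is a lattice homomorphism with

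$$\|J_Iy\|\le\|y\|\le n\|J_Iy\|. \tag{2.1}$$

**Definition 2.1.** *A subset $B$ of a Banach lattice is almost order bounded if for every $\varepsilon>0$ there is $u\ge0$ such that $\|(|b|-u)^+\|\le\varepsilon$ for all $b\in B$.*

Order bounded sets, relatively compact sets and their sums have this property. If $B\subset Y$ is almost order bounded, order continuity gives

$$\sup_{b\in B}\|b\mathbf 1_{[0,t]}\|\to0\qquad(t\to0^+). \tag{2.2}$$

**Definition 2.2.** [6] *The vector closure $\operatorname{vcl}(B)$ of a subset $B$ of a real linear space consists of the points $y$ for which there are a vector $v$ and numbers $\lambda_n\to0^+$ with $y+\lambda_nv\in B$ for all $n$.*

The next lemma rests on a standard series argument.

**Lemma 2.1.** *Let $B$ be a nonempty subset of a Banach lattice $X$. Then $\operatorname{vcl}(B+X_+)$ is the norm closure of $B+X_+$. It contains $y$ if and only if $\inf_{b\in B}\|(b-y)^+\|=0$.*

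*Proof.* The infimum is the distance from $y$ to $B+X_+$, and the vector closure lies in the norm closure. If $\|(b_n-y)^+\|\le4^{-n}$, put $v=\sum_n2^n(b_n-y)^+$. Then $y+2^{-n}v\ge b_n$ for all $n$. ∎

Let $Z$ be a real linear space with a convex cone $D$. When $Z$ is a Banach lattice, $D$ is its positive cone. Let $A$ be a nonempty set, and let $F:A\rightrightarrows Y$ and $G:A\rightrightarrows Z$ have nonempty values. We consider

$$\text{(CVP)}\qquad \operatorname{Min}F(x)\quad\text{s.t.}\quad G(x)\cap(-D)\ne\emptyset,\quad x\in A.$$

Its feasible set is $S$ and its image set is $E=\bigcup_{x\in A}F(x)\times G(x)$. Let $L^+(Z,Y)$ be the set of linear operators with $T(D)\subset C$. The Lagrangian is $L(x,T)=F(x)+T(G(x))$, and $L(A,T)=\bigcup_{x\in A}L(x,T)$.

**Definition 2.3.** *The primal, limiting, convexified and dual upper images of* (CVP) *are*

$$\begin{aligned}
\mathcal P&=F(S)+C,\\
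\mathcal P_{\lim}&=\{y\mid (y,0)\in\operatorname{vcl}(E+C\times D)\},\\
\mathcal P_{\rm co}&=\{y\mid (y,0)\in\operatorname{vcl}(\operatorname{conv}E+C\times D)\},\\
\mathcal Q&=\bigcap_{T\in L^+(Z,Y)}\operatorname{vcl}(L(A,T)+C).
\end{aligned}$$

*The dual is exact if $\mathcal Q=\mathcal P_{\lim}$.*

These sets depend only on the linear structure and the cones. The map $(y,z)\mapsto y+Tz$ sends $E+C\times D$ into $L(A,T)+C$, which gives weak duality:

$$\mathcal P\subset\mathcal P_{\lim}\subset\mathcal Q.$$

Under the usual normality condition $\mathcal P_{\lim}=\operatorname{vcl}(\mathcal P)$, exactness means that there is no duality gap.

**Definition 2.4.** [8, 9] *A point $y\in B\subset Y$ is Benson proper minimal, written $y\in\operatorname{PMin}(B,C)$, if*

$$\operatorname{vcl}(\operatorname{cone}(B-y+C))\cap(-C)=\{0\},$$

*where $\operatorname{cone}$ denotes the set of nonnegative multiples. We put $\operatorname{PMax}(B,C)=\operatorname{PMin}(B,-C)$.*

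**Remark 2.1.** The set $\mathcal Q$ is the upper image form of the operator dual in [5, Section 4]. It does not require the Lagrangian to attain a minimum. The feasible points of the dual in [9] are the points $\bar y\in\operatorname{PMin}(L(A,T),C)$, and each of them satisfies $\mathcal Q\cap(\bar y-C)\subset\{\bar y\}$.

An operator is *regular* if it is a difference of positive operators.

**Lemma 2.2.** [15] *Let $X$ be an atomless Banach lattice with order continuous norm. If there is no nonzero lattice homomorphism $X\to Y$, then every regular operator $R:X\to Y$ is narrow, that is,*

$$\inf\{\|Rz\|\mid |z|=d\}=0\qquad\text{for all }d\in X_+.$$

Indeed, the main theorem of [15] says that the narrow regular operators form a band whose disjoint complement is generated by the disjointness preserving regular operators. The modulus of an operator of the latter kind is a lattice homomorphism.

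Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{\mathbb N}$. The Ornstein–Uhlenbeck operators are

$$N_rg(\omega)=\int g\big(r\omega+\sqrt{1-r^2}\,\omega'\big)\,d\gamma(\omega'),\qquad0\le r\le1.$$

They are positive contractions on every $L^p(\gamma)$, and $N_rN_s=N_{rs}$. For $1\le p,q<\infty$ put

$$\rho=\sqrt{\frac{q-1}{p-1}}\quad\text{if }q<p,\qquad\rho=1\quad\text{if }p\le q. \tag{2.3}$$

**Lemma 2.3.** [16] (Nelson's Theorem) *For all $g\in L^q(\gamma)$, $\|N_\rho g\|_p\le\|g\|_q$.*

**Lemma 2.4.** [20, 21] (Dovbysh–Sudakov Theorem) *Let $(R_{ij})_{i,j\ge1}$ be a random symmetric positive semidefinite array with $R_{ii}=1$. Suppose that its law is invariant under simultaneous finite permutations of rows and columns. Then there is a random probability measure $\eta$ on the closed unit ball of $\ell^2$ such that $(R_{ij})$ has the law of*

$$\big(\langle w_i,w_j\rangle+(1-\|w_i\|^2)\delta_{ij}\big),$$

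*where, given $\eta$, the vectors $w_i$ are independent with law $\eta$.*

## 3 The dual of a nonconvex problem

A multiplier can place the constraint on a short interval, where it acts as a penalty and hardly disturbs the objective. This separates the two terms of the Lagrangian.

**Theorem 3.1.** *Let $F(A)$ be almost order bounded, and let $Z$, $D$ and $G$ be arbitrary. Then $y\in\mathcal Q$ if and only if*

$$\inf_{(f,g)\in E}\big(\|(f-y)^+\|+\|(Tg)^+\|\big)=0\qquad\text{for every }T\in L^+(Z,Y). \tag{3.1}$$

*Proof.* Sufficiency follows from $(f+Tg-y)^+\le(f-y)^++(Tg)^+$ and Lemma 2.1.

Necessity. Suppose that the infimum is $\delta>0$ for some $T$. By (2.2), there is $I=[0,1/n]$ with $\|(f-y)\mathbf 1_I\|\le\delta/4$ for all $f\in F(A)$. Put $T'=nJ_IT$. For $(f,g)\in E$, let $\ell=f+T'g-y$. Since $T'g$ vanishes outside $I$, we obtain, using (2.1),

$$\|(f-y)^+\|\le\|\ell^+\|+\delta/4,\qquad\|(Tg)^+\|\le\|(T'g)^+\|\le\|\ell^+\|+\delta/4.$$

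Adding these inequalities gives $\|\ell^+\|\ge\delta/4$. Hence $y\notin\operatorname{vcl}(L(A,T')+C)$. ∎

**Corollary 3.1.** *If $Z$ is a Banach lattice and $F(A)$ is almost order bounded, then $\mathcal P_{\lim}\subset\mathcal Q\subset\mathcal P_{\rm co}$.*

*Proof.* Let $y\notin\mathcal P_{\rm co}$. By Lemma 2.1 and separation, there are positive functionals $\varphi,\psi$ and $\delta>0$ with $\varphi(f-y)+\psi(g)\ge\delta$ on $E$. Then (3.1) fails for $T=\psi(\cdot)\mathbf 1$. ∎

It remains to find out which violations of the constraints can be detected by positive operators into $Y$.

## 4 Exact duality

**Theorem 4.1.** *For a Banach lattice $Z$, the following statements are equivalent.*

*(i) The dual is exact for every problem with $F(A)$ and $G(A)$ almost order bounded.*

*(ii) $\mathcal Q=\mathcal P$ for every feasible single-valued problem with $F(A)$ and $G(A)$ order bounded and $\mathcal P_{\lim}=\mathcal P$.*

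*(iii) The norm of $Z$ is order continuous, and the lattice homomorphisms $Z\to Y$ separate the points of $Z$.*

*Proof.* Clearly (i) implies (ii).

(ii)⇒(iii). Fix $d\in D$ and $0<\varepsilon\le\|d\|$. Put

$$\Lambda=\{z\in Z\mid |z|\le d,\ \|z^+\|\ge\varepsilon\}.$$

Let $A=\{0\}\cup\Lambda$ and $G(z)=z$, and let $F(0)=\mathbf 1$ and $F=0$ on $\Lambda$. By Lemma 2.1, $\mathcal P_{\lim}=\mathcal P=\mathbf 1+C$. Thus $0\notin\mathcal Q$, and Theorem 3.1 gives $T\in L^+(Z,Y)$ with

$$\inf_{z\in\Lambda}\|(Tz)^+\|>0. \tag{4.1}$$

If the norm of $Z$ is not order continuous, we can choose $d$ and $\varepsilon$ so that $\Lambda$ contains a disjoint sequence $z_n\ge0$. The partial sums of $\sum_nTz_n$ increase and are bounded by $Td$. They therefore converge in $Y$, so $Tz_n\to0$. This contradicts (4.1).

Now let $d\in D\setminus\{0\}$. It suffices to find a lattice homomorphism $H:Z\to Y$ with $Hd\ne0$. If $d$ dominates an atom $a>0$, take the band projection onto $\mathbb Ra$, followed by $ta\mapsto t\mathbf 1$.

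Otherwise the band $B_d$ generated by $d$ is atomless. Use (4.1) with $\varepsilon=\|d\|/2$. If $|z|=d$, then $z$ or $-z$ belongs to $\Lambda$. Hence the restriction of $T$ to $B_d$ is not narrow. By Lemma 2.2, there is a nonzero lattice homomorphism $B_d\to Y$. It does not vanish at $d$, because $z\wedge nd\to z$ for $0\le z\in B_d$. Composing it with the band projection gives $H$.

(iii)⇒(i). We first show that for every $d\in D$ and $\varepsilon>0$ there are a lattice homomorphism $H:Z\to Y$ and $\delta>0$ such that

$$0\le z\le d,\quad\|Hz\|<\delta\quad\Longrightarrow\quad\|z\|<\varepsilon. \tag{4.2}$$

The kernel of a lattice homomorphism $H$ is a closed ideal. Let $\Pi_H$ be the band projection onto it. If $H_1,H_2$ are lattice homomorphisms, then so is $J_{[0,1/2]}H_1+J_{[1/2,1]}H_2$, and its kernel is $\ker H_1\cap\ker H_2$. The elements $\Pi_Hd$ are therefore directed downward. Their infimum lies in every kernel, so it is zero. By order continuity we can choose $H$ with $\|\Pi_Hd\|<\varepsilon$.

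If (4.2) fails for every $\delta$, there are $z_n\in[0,d]$ with $\|z_n\|\ge\varepsilon$ and $\|Hz_n\|\le2^{-n}$. Put $u_k=\sup_{n\ge k}z_n$. This element is the norm limit of the finite suprema, so $\|Hu_k\|\le2^{1-k}$. The sequence $u_k$ decreases and converges in norm to some $u\in[0,d]$ with $Hu=0$ and $\|u\|\ge\varepsilon$. But $u=\Pi_Hu\le\Pi_Hd$, a contradiction.

Let $y\in\mathcal Q$ and $\varepsilon>0$. Choose $d$ with $\|(|g|-d)^+\|\le\varepsilon$ on $G(A)$, and then $H$ and $\delta$ as in (4.2). By Theorem 3.1, there is $(f,g)\in E$ with

$$\|(f-y)^+\|<\varepsilon,\qquad\|(Hg)^+\|<\delta.$$

Since $0\le H(g^+\wedge d)\le(Hg)^+$, we have $\|g^+\wedge d\|<\varepsilon$. Hence $\|g^+\|<2\varepsilon$. Lemma 2.1, applied in $Y\times Z$, gives $y\in\mathcal P_{\lim}$. ∎

For function spaces the criterion is an inclusion.

**Lemma 4.1.** *Let $X$ be an r.i. space with order continuous norm. There is a nonzero lattice homomorphism $X\to Y$ if and only if $X\subset Y$.*

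*Proof.* An inclusion is a lattice homomorphism. Conversely, let $H\ne0$ be one. Bounded functions are dense in $X$, so $|\{H\mathbf 1>c\}|>0$ for some $c>0$. Put

$$\nu(B)=|\{H\mathbf 1_B>c\}|.$$

This set function is additive because $H$ preserves disjointness. By order continuity, $\nu(B)\to0$ as $|B|\to0$. Thus $\nu$ is a nonzero absolutely continuous measure. Hence there are $n$ and a set $B_0$ of measure $1/n$ such that $\nu(B)\ge|B|/n$ for all measurable $B\subset B_0$.

Given $z\in X_+$, choose $z'\ge0$ supported in $B_0$ with the distribution of $J_{[0,1/n]}z$. For $s>0$ we have $Hz'\ge sH\mathbf 1_{\{z'>s\}}$, and so

$$|\{Hz'>cs\}|\ge\nu(\{z'>s\})\ge n^{-2}|\{z>s\}|.$$

The decreasing rearrangement of $J_{[0,1/n^2]}z$ is therefore dominated by that of $Hz'/c\in Y$. Consequently $z\in Y$. ∎

**Corollary 4.1.** *Let $Z=X^m$, where $m\ge1$ and $X$ is an r.i. space with order continuous norm. The dual is exact for all almost order bounded data if and only if $X\subset Y$. For $Y=L^p$ and $X=L^q$, $1\le p,q<\infty$, this holds if and only if $p\le q$.*

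**Remark 4.1.** Unlike the duality theorems of [3, 7, 9], Theorem 4.1 assumes no convexity and no Slater condition. It does not assert dual attainment, which is considered in Section 7.

## 5 Problems of control type

Let $Z=X^m$ be as in Corollary 4.1. Let $A$ be the set of measurable maps from $[0,1]$ to a nonempty measurable space $\Omega$. Fix bounded measurable maps

$$g:[0,1]\times\Omega\to\mathbb R^m,\qquad k:[0,1]\times\Omega\to\mathbb R^l,$$

and write $g_x(t)=g(t,x(t))$ and $k_x(t)=k(t,x(t))$.

**Definition 5.1.** (CVP) *is of control type if*

$$F(x)=Kk_x,\qquad G(x)=g_x+K'k_x-z,$$

*where $z\in Z$, and $K$ and $K'$ are compact linear operators from $L^2([0,1];\mathbb R^l)$ to $Y$ and $Z$, respectively.*

The compact terms can represent integral costs and the states of a linear system. The dependence on the control may be nonlinear. Both $F(A)$ and $G(A)$ are almost order bounded.

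**Theorem 5.1.** *Let* (CVP) *be of control type.*

*(i) If $X\subset Y$, then $\mathcal Q=\mathcal P_{\lim}$.*

*(ii) If $X\not\subset Y$, then $\mathcal Q=\mathcal P_{\rm co}$. In this case the dual is exact for every right-hand side $z\in Z$ if and only if $\operatorname{vcl}(E+C\times D)$ is convex.*

*Proof.* Part (i) follows from Corollary 4.1.

For (ii), fix $T\in L^+(Z,Y)$ and $x_1,x_2\in A$. For a measurable function $s$ with $|s|=\mathbf 1$, let $x_s$ equal $x_1$ on $\{s=1\}$ and $x_2$ elsewhere. Then

$$2L(x_s,T)=L(x_1,T)+L(x_2,T)+Rs+K_1s,$$

where

$$Rs=T\big(s(g_{x_1}-g_{x_2})\big),\qquad K_1s=(K+TK')\big(s(k_{x_1}-k_{x_2})\big).$$

These formulas define a regular operator $R:X\to Y$ and a compact operator $K_1:L^2\to Y$.

Let $M_n$ be the averaging operator over the dyadic intervals of length $2^{-n}$. Given $\varepsilon>0$, compactness gives $n$ with $\|K_1-K_1M_n\|_{L^2\to Y}<\varepsilon$. The operator $R+K_1M_n:X\to Y$ is regular, and hence narrow by Lemmas 4.1 and 2.2. Thus $\|Rs+K_1s\|<2\varepsilon$ for some $s$ with $|s|=\mathbf 1$.

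It follows that the norm closure of $L(A,T)$ is convex. It therefore contains $f+Tg$ for every $(f,g)\in\operatorname{conv}E$. Since

$$(f+Tg-y)^+\le(f-y)^++T(g^+),$$

Lemma 2.1 yields $\mathcal P_{\rm co}\subset\operatorname{vcl}(L(A,T)+C)$. Together with Corollary 3.1, this proves $\mathcal Q=\mathcal P_{\rm co}$.

Changing $z$ translates $E$ in the second coordinate. Exactness for every $z$ thus says that $E+C\times D$ and its convex hull have the same closure. ∎

**Example 5.1.** Let $\Omega=\{0,1\}$, $F(x)=-(\int_0^1x\,dt)\mathbf 1$ and $G(x)=x-\frac12\mathbf 1$. Then $\mathcal P=\mathcal P_{\lim}=C$ and $\mathcal P_{\rm co}=-\frac12\mathbf 1+C$. With $Y=L^2$ and $Z=L^q$, the duality gap is $0$ for $2\le q<\infty$ and $\frac12$ for $1\le q<2$.

## 6 Lagrange multipliers on Gaussian space

In this section and the next, $1\le p,q<\infty$, $Y=L^p$, and $\rho$ is given by (2.3). We identify $L^p(\gamma)$ with $Y$ by an isomorphism of measure spaces. Then $N_\rho\in L^+(L^q(\gamma),Y)$ by Lemma 2.3.

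The orthogonal group $O(n)$ acts on the first $n$ coordinates of $\mathbb R^{\mathbb N}$ and preserves $\gamma$. Let $dU$ be its Haar probability measure, and put $\mathcal O=\bigcup_nO(n)$.

**Theorem 6.1.** *For every positive linear operator $T:L^q(\gamma)\to L^p$ and every $g\in L^q(\gamma)$,*

$$\limsup_{n\to\infty}\left(\int_{O(n)}\big\|(T(g\circ U))^+\big\|_p^p\,dU\right)^{1/p}\le\|T\mathbf 1\|_p\,\|(N_\rho g)^+\|_p. \tag{6.1}$$

*Equality holds for $T=N_\rho$.*

*Proof.* The last statement holds because $N_\rho$ commutes with rotations.

Both sides of (6.1) are Lipschitz functions of $g\in L^q(\gamma)$. We may therefore assume that $g(\omega)=\varphi(\omega_1,\dots,\omega_k)$, with $\varphi$ bounded and continuous. Pass to a subsequence along which the upper limit is a limit.

Put $\tau=T\mathbf 1$. By positivity and the density of bounded functions, every function in the range of $T$ vanishes on $\{\tau=0\}$. We may thus assume $\|\tau\|_p=1$. Let $P$ be the probability measure $\tau^p\,dt$, and put $T_0h=Th/\tau$. Then $T_0:L^q(\gamma)\to L^p(P)$ is positive, has norm $\|T\|$, and satisfies

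$$T_0\mathbf 1=\mathbf 1,\qquad\|(T_0h)^+\|_{L^p(P)}=\|(Th)^+\|_p.$$

*Step 1. A random measure associated with $T$.* There is a probability kernel $t\mapsto\mu_t$ on $\mathbb R^{\mathbb N}$ such that

$$T_0h(t)=\int h\,d\mu_t\quad P\text{-a.e.}$$

for each bounded Borel function $h$. It is constructed like a regular conditional distribution, since $\mathbb R^{\mathbb N}$ is standard Borel and $B\mapsto T_0\mathbf 1_B$ is positive and countably additive. The measure $\int\mu_t\,dP(t)$ is absolutely continuous with respect to $\gamma$.

Choose $t$ with law $P$. Given $t$, choose independent points $\omega^1,\omega^2,\dots$ with law $\mu_t$, and put

$$R^n_{ij}=\frac1n\sum_{l=1}^n\omega^i_l\omega^j_l.$$

By absolute continuity and the strong law of large numbers, $R^n_{ii}\to1$ almost surely. By the Cauchy–Schwarz inequality, the laws of the arrays $R^n$ are tight. Along a further subsequence they converge to the law of an array $R$ satisfying the hypotheses of Lemma 2.4. Let $\eta$ and $w_1,w_2,\dots$ be given by that lemma. All limits in $n$ below are taken along this subsequence.

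*Step 2. The limit under random rotations.* In this step $k$ and the bounded continuous function $\varphi$ on $\mathbb R^k$ are arbitrary. Let $U_n$ be Haar distributed on $O(n)$, independently of the preceding choices. Let $\pi$ be the projection onto the first $k$ coordinates, and put

$$V_n(\varphi)=\int\varphi(\pi U_n\omega)\,d\mu_t(\omega).$$

For every positive integer $s$,

$$\mathbb E\,V_n(\varphi)^s=\mathbb E\prod_{i=1}^s\varphi(\pi U_n\omega^i). \tag{6.2}$$

Let $\Xi_n$ be a $k\times n$ matrix of independent standard Gaussian variables, independent of the $\omega^i$. The first $k$ rows of $U_n$ have the law of

$$(\Xi_n\Xi_n^{\mathsf T}/n)^{-1/2}\,n^{-1/2}\Xi_n,$$

and the first factor tends to the identity $I_k$ in probability. Given the $\omega^i$, the vectors $n^{-1/2}\Xi_n(\omega^i_1,\dots,\omega^i_n)^{\mathsf T}$ are jointly Gaussian and centered, with covariance blocks $R^n_{ij}I_k$. Hence $(\pi U_n\omega^i)_{i\le s}$ converges in law to a family which, given $R$, is centered Gaussian with covariance blocks $R_{ij}I_k$.

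We realize this family as follows. Take standard Gaussian vectors $\xi_1,\xi_2,\dots$ and $\zeta_1,\zeta_2,\dots$ in $\mathbb R^k$, independent of each other and of $(\eta,w_1,w_2,\dots)$. For $w\in\ell^2$ put $\xi(w)=\sum_lw(l)\xi_l$, with the value zero where the series diverges. For each $w$ the series converges almost surely and in $L^2$. By Lemma 2.4, the limiting family has the law of

$$\Big(\xi(w_i)+\sqrt{1-\|w_i\|^2}\,\zeta_i\Big)_{i\le s}.$$

Given $\eta$ and $(\xi_l)$, these vectors are independent and identically distributed. Thus (6.2) converges to $\mathbb E\,V(\varphi)^s$, where

$$V(\varphi)=\int\varphi_w(\xi(w))\,d\eta(w),\qquad\varphi_w(a)=\mathbb E\,\varphi\big(a+\sqrt{1-\|w\|^2}\,\zeta_1\big).$$

The variables $V_n(\varphi)$ and $V(\varphi)$ are bounded by $\|\varphi\|_\infty$. By polynomial approximation,

$$\mathbb E\,\Psi(V_n(\varphi))\to\mathbb E\,\Psi(V(\varphi))\qquad\text{for every continuous }\Psi:\mathbb R\to\mathbb R. \tag{6.3}$$

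*Step 3. Almost surely, $\eta$ is concentrated on $\{\|w\|\le\rho\}$.* Only the case $q<p$ needs proof. Rotations preserve the norm of $L^q(\gamma)$, so (6.3) gives

$$\mathbb E\,V(\varphi)^p\le\|T\|^p\|\varphi\|_q^p$$

for bounded continuous $\varphi\ge0$. By monotone convergence, this also holds for $k=1$ and $\varphi(a)=e^{\lambda a}$, $\lambda>0$. Therefore

$$\mathbb E\left(\int\exp\Big(\lambda\xi(w)+\frac{\lambda^2}2(1-\|w\|^2)\Big)\,d\eta(w)\right)^p\le\|T\|^pe^{pq\lambda^2/2}. \tag{6.4}$$

Let $w_0$ belong to the support of the mean measure $\mathbb E\eta$, and suppose that $r=\|w_0\|>0$. Let $B$ be the open ball with center $w_0$ and radius $\varepsilon<r$. Then $\beta=\mathbb E[\eta(B)^p]>0$.

On the event $\eta(B)>0$, let $\bar w$ be the barycenter of $\eta$ conditioned on $B$. We have $\|\bar w\|\ge r-\varepsilon$. Since $w\mapsto\xi(w)$ is a linear isometry into $L^2$, the corresponding average of $\xi(w)$ equals $\xi(\bar w)$ almost surely. By Jensen's inequality, the integral in (6.4) is at least

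$$\eta(B)\exp\Big(\lambda\xi(\bar w)+\frac{\lambda^2}2\big(1-(r+\varepsilon)^2\big)\Big).$$

Given $\eta$, the variable $\xi(\bar w)$ is centered Gaussian with variance $\|\bar w\|^2$. Consequently

$$\beta\exp\Big(\frac{p\lambda^2}2\big(p(r-\varepsilon)^2+1-(r+\varepsilon)^2\big)\Big)\le\|T\|^pe^{pq\lambda^2/2}.$$

Letting $\lambda\to\infty$ and then $\varepsilon\to0$ gives $(p-1)r^2\le q-1$. Since $\ell^2$ is separable, $\mathbb E\eta$ is concentrated on its support. This proves the claim.

*Step 4. Conclusion.* Return to $g(\omega)=\varphi(\omega_1,\dots,\omega_k)$, and take $\Psi(a)=(a^+)^p$. For fixed $w$, the variable $\varphi_w(\xi(w))$ has the same law as $N_{\|w\|}g$ under $\gamma$.

If $r\le\rho$, write $r=s\rho$ with $0\le s\le1$. Then $(N_rg)^+\le N_s((N_\rho g)^+)$, and so $\|(N_rg)^+\|_p\le\|(N_\rho g)^+\|_p$. Jensen's inequality and Step 3 now give

$$\mathbb E\,\Psi(V(\varphi))\le\mathbb E\int\|(N_{\|w\|}g)^+\|_p^p\,d\eta(w)\le\|(N_\rho g)^+\|_p^p.$$

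Finally, $\mathbb E\,\Psi(V_n(\varphi))$ is the integral over $O(n)$ in (6.1). The result follows from (6.3). ∎

Let $Z=L^q(\gamma)^m$. For $g=(g_1,\dots,g_m)\in Z$, put

$$\Theta(g)=\sum_{i=1}^m\|(N_\rho g_i)^+\|_p.$$

**Corollary 6.1.** *For each $T\in L^+(Z,Y)$ there is $\kappa\ge0$ such that*

$$\inf_{U\in\mathcal O}\|(T(g\circ U))^+\|_p\le\kappa\,\Theta(g)\qquad\text{for all }g\in Z.$$

*Proof.* Write $Tg=\sum_iT_ig_i$ with $T_i$ positive. Integrate the inequality

$$\|(T(g\circ U))^+\|_p\le\sum_i\|(T_i(g_i\circ U))^+\|_p$$

over $O(n)$. Hölder's inequality and Theorem 6.1 give the result with $\kappa=\max_i\|T_i\mathbf 1\|_p$. ∎

**Definition 6.1.** (CVP) *is rotation invariant if $(f,g\circ U)\in E$ whenever $(f,g)\in E$ and $U\in\mathcal O$.*

For $v\in\ell^2$, let $W_v(\omega)=\sum_lv(l)\omega_l$. Typical rotation invariant problems have decisions $v_1,\dots,v_k\in\ell^2$, almost sure constraints on functions of $(W_{v_1},\dots,W_{v_k})$, and an objective depending only on the law of this vector. If the objective is the quantile function of a random cost, the order of $Y$ is first order stochastic dominance.

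**Theorem 6.2.** *Let* (CVP) *be rotation invariant and let $F(A)$ be almost order bounded. Then*

$$\mathcal Q=\Big\{y\in Y\ \Big|\ \inf_{(f,g)\in E}\big(\|(f-y)^+\|_p+\Theta(g)\big)=0\Big\}.$$

*Thus $\mathcal Q$ is the limiting upper image of the problem with objective $F$ and constraint map $N_\rho G:A\rightrightarrows L^p(\gamma)^m$.*

*Proof.* If the infimum is zero, Corollary 6.1 and rotation invariance give (3.1). Hence $y\in\mathcal Q$.

Conversely, divide $[0,1]$ into intervals $I_1,\dots,I_m$ of equal length, and put $Tg=m\sum_iJ_{I_i}N_\rho g_i$. By (2.1), $\Theta(g)\le m\|(Tg)^+\|_p$. If $y\in\mathcal Q$, condition (3.1) for this $T$ shows that the infimum is zero. The last statement follows from Lemma 2.1. ∎

**Example 6.1.** Let $A=[0,1]\times\{v\in\ell^2\mid\|v\|=1\}$ and

$$F(s,v)=-s\mathbf 1,\qquad G(s,v)=s-W_v^2.$$

The problem is to maximize $s$ subject to $s\le W_v^2$ almost surely. Every $W_v$ is standard Gaussian, so $\mathcal P=\mathcal P_{\lim}=C$. Since $n^{-1}\sum_{l\le n}\omega_l^2\to1$ in $L^q(\gamma)$, we have $\mathcal P_{\rm co}=-\mathbf 1+C$.

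The function

$$N_\rho G(s,v)=s-(1-\rho^2)-\rho^2W_v^2$$

has a law independent of $v$, and it is nonpositive exactly when $s\le1-\rho^2$. Theorem 6.2 therefore gives $\mathcal Q=C$ for $p\le q$, and

$$\mathcal Q=-\frac{p-q}{p-1}\,\mathbf 1+C\qquad\text{for }q<p.$$

In particular, both inclusions in Corollary 3.1 are strict when $1<q<p$.

## 7 Benson proper saddle points

**Definition 7.1.** [3, 9] *A pair $(\bar x,\bar T)\in A\times L^+(Z,Y)$ is a Benson proper saddle point of $L$ if*

$$L(\bar x,\bar T)\cap\operatorname{PMin}(L(A,\bar T),C)\cap\operatorname{PMax}\Big(\bigcup_{T\in L^+(Z,Y)}L(\bar x,T),C\Big)\ne\emptyset.$$

We consider an equality constraint $0\in G_0(x)$, where $G_0:A\rightrightarrows L^q(\gamma)$. It is written as a pair of inequalities by taking $Z=L^q(\gamma)^2$ and $G(x)=\{(h,-h)\mid h\in G_0(x)\}$.

**Theorem 7.1.** *Assume that the following conditions hold:*

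*(i)* (CVP) *is rotation invariant;*

*(ii) $F(\bar x)=\{\bar y\}$ and $G_0(\bar x)=\{0\}$;*

*(iii) the set $\{(f-\bar y)/\|f-\bar y\|_p\mid f\in F(A),\ f\ne\bar y\}$ is relatively compact.*

*Then $(\bar x,T)$ is a Benson proper saddle point for some $T\in L^+(Z,Y)$ if and only if there is $M>0$ such that*

$$\|f-\bar y\|_p\le M\big(\|(f-\bar y)^+\|_p+\|N_\rho h\|_p\big) \tag{7.1}$$

*for all $x\in A$, $f\in F(x)$ and $h\in G_0(x)$.*

*Proof.* All norms in this proof are those of $L^p$. By (ii), $L(\bar x,T)=\{\bar y\}$ for every $T$. Hence $(\bar x,T)$ is a Benson proper saddle point exactly when $\bar y\in\operatorname{PMin}(L(A,T),C)$. Since $0\in L(A,T)-\bar y$, this is equivalent to

$$\operatorname{vcl}\big(\operatorname{cone}(L(A,T)-\bar y)+C\big)\cap(-C)=\{0\}. \tag{7.2}$$

Necessity. Let $T$ satisfy (7.2), and suppose that (7.1) fails for every $M$. There are $(f_n,g_n)\in E$, with $g_n=(h_n,-h_n)$, such that $a_n=f_n-\bar y$ satisfies

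$$\|a_n\|>n\big(\|a_n^+\|+\|N_\rho h_n\|\big).$$

By (i) and Corollary 6.1, we may rotate $g_n$ so that $\|(Tg_n)^+\|\le(2\kappa+1)\|a_n\|/n$. By (iii), along a subsequence $a_n/\|a_n\|\to a$, where $\|a\|=1$ and $a\in-C$. Then

$$\left\|\left(\frac{a_n+Tg_n}{\|a_n\|}-a\right)^+\right\|\to0.$$

By Lemma 2.1, this contradicts (7.2).

Sufficiency. Put $\varepsilon=1/(6M)$. By (iii) and (2.2), there is $n\ge2$ with $\|a\mathbf 1_{[0,2/n]}\|\le\varepsilon\|a\|$ for all $a\in F(A)-\bar y$. Define

$$T(z_1,z_2)=nJ_{[0,1/n]}N_\rho z_1+nJ_{[1/n,2/n]}N_\rho z_2.$$

For $(f,(h,-h))\in E$, put $a=f-\bar y$ and $\ell=a+T(h,-h)$. As in the proof of Theorem 3.1, each of

$$\|a^+\|,\qquad\|(N_\rho h)^+\|,\qquad\|(N_\rho h)^-\|$$

is at most $\|\ell^+\|+\varepsilon\|a\|$. Thus (7.1) gives $\|a\|\le6M\|\ell^+\|$, and then $\|N_\rho h\|\le4\|\ell^+\|$. Consequently

$$\|\ell\|\le(6M+8n)\|\ell^+\|. \tag{7.3}$$

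By homogeneity, (7.3) holds on $\operatorname{cone}(L(A,T)-\bar y)$.

Suppose that $c\in C$ and $\|(\ell_j+c)^+\|\to0$ for a sequence $\ell_j$ in this cone. Then $\ell_j^+\to0$, so $\ell_j\to0$ by (7.3), and hence $c=0$. By Lemma 2.1, (7.2) holds. ∎

**Example 7.1.** Let $p=2$, $1\le q\le2$ and $0<\alpha\le1$. Let $A$ consist of a point $\bar x$ and of all orthonormal systems $x=(v_1,\dots,v_k)$ in $\ell^2$, $k\ge1$. Put $F(\bar x)=0$, $G_0(\bar x)=0$ and

$$F(x)=-\alpha^k\mathbf 1,\qquad G_0(x)=W_{v_1}\cdots W_{v_k}.$$

Here $\|N_\rho G_0(x)\|_2=(q-1)^{k/2}$. By Theorem 7.1, a Benson proper saddle point $(\bar x,T)$ exists if and only if $q\ge1+\alpha^2$.

## 8 Conclusions

For objectives in an r.i. space with order continuous norm, we have characterized the Banach lattices of constraints for which linear Lagrange duality is exact on all almost order bounded data. For problems of control type, generalized convexity is either superfluous or necessary for exactness at all right-hand sides, according to whether $X\subset Y$. For rotation invariant Gaussian problems with an almost order bounded objective in $L^p$ and constraints in $L^q$, the single operator $N_\rho$ determines the dual. When $q<p$ and neither structure is present, Theorem 3.1 still applies, but we do not know a description of the dual that avoids quantifying over all multipliers.

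## References

[1] Benson H.P., An improved definition of proper efficiency for vector maximization with respect to cones, J. Math. Anal. Appl., 1979, 71, 232–241.

[2] Corley H.W., Existence and Lagrangian duality for maximizations of set-valued functions, J. Optim. Theory Appl., 1987, 54, 489–501.

[3] Li Z.F., Benson proper efficiency in the vector optimization of set-valued maps, J. Optim. Theory Appl., 1998, 98, 623–649.

[4] Sawaragi Y., Nakayama H., Tanino T., Theory of Multiobjective Optimization, 1985, Academic Press, Orlando.

[5] Hernández E., Löhne A., Rodríguez-Marín L., Tammer C., Lagrange duality, stability and subdifferentials in vector optimization, 2012, arXiv:1211.0419.

[6] Adán M., Novo V., Weak efficiency in vector optimization using a closure of algebraic type under cone-convexlikeness, Eur. J. Oper. Res., 2003, 149, 641–653.

[7] Adán M., Novo V., Duality and saddle-points for convex-like vector optimization problems on real linear spaces, TOP, 2005, 13, 343–357.

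[8] Hernández E., Jiménez B., Novo V., Weak and proper efficiency in set-valued optimization on real linear spaces, J. Convex Anal., 2007, 14, 275–296.

[9] Liang H., Wan Z., Characterizations of Benson proper efficiency of set-valued optimization in real linear spaces, Open Math., 2019, 17, 1168–1182.

[10] Barbagallo A., Ragusa M.A., On Lagrange duality theory for dynamics vaccination games, Ric. Mat., 2018, 67, 969–982.

[11] Huang X.X., Yang X.Q., Nonlinear Lagrangian for multiobjective optimization and applications to duality and exact penalization, SIAM J. Optim., 2002, 13, 675–692.

[12] García-Castaño F., Melguizo-Padial M.Á., Process-based Lagrange multipliers for nonconvex set-valued optimization, 2026, arXiv:2602.06186.

[13] Aubin J.P., Ekeland I., Estimates of the duality gap in nonconvex optimization, Math. Oper. Res., 1976, 1, 225–245.

[14] Plichko A.M., Popov M.M., Symmetric function spaces on atomless probability spaces, Dissertationes Math., 1990, 306.

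[15] Maslyuchenko O.V., Mykhaylyuk V.V., Popov M.M., A lattice approach to narrow operators, Positivity, 2009, 13, 459–495.

[16] Nelson E., The free Markoff field, J. Funct. Anal., 1973, 12, 211–227.

[17] Ahlswede R., Gács P., Spreading of sets in product spaces and hypercontraction of the Markov operator, Ann. Probab., 1976, 4, 925–939.

[18] Miclo L., On hyperboundedness and the spectrum of Markov operators, Invent. Math., 2015, 200, 311–343.

[19] Diaconis P., Freedman D., Asymptotics of graphical projection pursuit, Ann. Statist., 1984, 12, 793–815.

[20] Dovbysh L.N., Sudakov V.N., Gram–de Finetti matrices, Zap. Nauchn. Sem. LOMI, 1982, 119, 77–86.

[21] Panchenko D., On the Dovbysh–Sudakov representation result, Electron. Commun. Probab., 2010, 15, 330–338.

[22] Meyer-Nieberg P., Banach Lattices, 1991, Springer, Berlin.

[23] Lindenstrauss J., Tzafriri L., Classical Banach Spaces II: Function Spaces, 1979, Springer, Berlin.
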